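# Learning from Random Examples Has No Relativizing Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliveira and Santhanam showed that a membership-query learner for polynomial-size circuits that barely beats brute force can be converted into one running in sub-exponential time. They asked whether learning from uniform random examples has a similar speedup. Their proof relativizes. We construct oracles relative to which there is no such speedup. Let $T(n)\le 2^n$ be any efficiently computable superpolynomial function with $T(n)\le T(n+1)\le 2T(n)$. Learners take no advice and may output oracle circuits.

**Every Running Time Occurs.** Relative to some oracle, circuits of size $T(n)/n^3$ are PAC learnable from random examples, under every distribution, in time $T(n)\cdot\mathsf{poly}(n)$. Yet on infinitely many input lengths, a learner running in time $T(n)/512$ does essentially no better than memorizing its examples. This holds for linear-size targets under the uniform distribution, even with access to a low-degree extension of the oracle.

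**Hardness at Every Length.** If $2^{n^\delta}\le T(n)\le 2^{n-n^\delta}$ for some $\delta>0$, the same bounds hold on all large input lengths, with polynomial-size targets.

**A Barrier for Zero-Error Simulation.** The inclusion $\mathsf{REXP}\subseteq\mathtt{i.o.}\mathsf{ZPESUBEXP}$, posed as an open problem in the same work, does not algebrize.

## 1 Introduction

Which functions can be the time complexity of learning Boolean circuits? For membership queries under the uniform distribution, the Speedup Lemma of Oliveira and Santhanam [OS17] excludes a wide range. Call a learner *non-trivial* if it achieves inverse-polynomial advantage in time $2^n/n^{\omega(1)}$. The lemma has two parts.

- A non-trivial learner for polynomial-size circuits yields an accurate learner running in time $2^{n^\varepsilon}$, for every $\varepsilon>0$.
- A non-trivial learner for circuits of size $2^{n^{\Omega(1)}}$ yields a quasi-polynomial time learner for polynomial-size circuits.

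So the complexity of learning polynomial-size circuits with queries cannot be $2^{\sqrt n}$, $2^{n/2}$ or $2^{n-\log^2 n}$. The proof treats the target and the given learner as black boxes, and it holds relative to every oracle.

The first open problem in [OS17] is whether the lemma extends to learners that only receive uniform random examples. The recent survey of Goldberg, Nanashima and Oliveira [GNO26, Problem 5.8] again asks for a generic speedup in this model.

We show that no such speedup relativizes or algebrizes. Each of the running times above is, up to a $\mathsf{poly}(n)$ factor, the complexity of learning circuits from random examples relative to some oracle.

### 1.1 Summary of Results

We call $T\colon\mathbb N\to\mathbb N$ *admissible* if it is computable in time $\mathsf{poly}(n)$, satisfies $T(n)=n^{\omega(1)}$, and for all large $n$,
$$T(n)\le 2^n\qquad\text{and}\qquad T(n)\le T(n+1)\le 2T(n).$$
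The last two inequalities reflect two trivial reductions: adding a dummy variable, and splitting on a variable.

**Every Running Time Occurs.**

**Theorem 1** (No Speedup, Informal Version). *For every admissible $T$ there is an oracle relative to which circuits of size $T(n)/n^3$ are learnable from random examples, under every distribution, in time $T(n)\cdot\mathsf{poly}(n)$. On infinitely many lengths, no learner without advice that runs in time $T(n)/512$ noticeably beats memorization on linear-size circuits under the uniform distribution.*

Take $T(n)=2^{n-\lceil\log^2 n\rceil}$. Then the hypotheses of both parts of the Speedup Lemma hold with random examples, with high accuracy and under every distribution. Nevertheless, linear-size circuits cannot be weakly learned from uniform examples in time $2^{n-2\log^2 n}$. The hard target is a single oracle gate with some inputs fixed. The theorem therefore applies to every typical circuit class of [OS17] once it is given oracle gates.

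**Hardness at Every Length.** Win-win arguments often give algorithms that work only infinitely often. We also rule out speedups of this kind.

**Theorem 2** (Almost-Everywhere Hardness, Informal Version). *If in addition $2^{n^\delta}\le T(n)\le 2^{n-n^\delta}$ for some $\delta>0$, then Theorem 1 holds on all large input lengths, with targets of polynomial size.*

**A Barrier for Zero-Error Simulation.** The Karp–Lipton theorem for $\mathsf{ZPEXP}$ in [OS17] rests on an easy-witness lemma: $\mathsf{BPP}\subseteq\mathsf{ZPQP}$ or $\mathsf{ZPEXP}\subseteq\mathtt{i.o.}\mathsf{ESUBEXP}$. Here $\mathsf{ESUBEXP}$ denotes time $2^{2^{n^\varepsilon}}$ for every $\varepsilon>0$. Replacing $\mathsf{ZPEXP}$ by $\mathsf{REXP}$ in the lemma would prove $\mathsf{REXP}\subseteq\mathtt{i.o.}\mathsf{ZPESUBEXP}$. The authors suggest that known methods might suffice for this inclusion.

**Theorem 3** (Zero-Error Barrier, Informal Version). *Neither this inclusion nor the strengthened lemma algebrizes.*

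### 1.2 Related Work

#### 1.2.1 Speedups and Random Examples

The Speedup Lemma builds on the construction of learners from natural proofs by Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16]. Pich [Pic20] gave a speedup that starts from a random-example learner, but the faster learner uses queries. Goldberg and Kabanets [GK23] obtained random-example learners from average-case algorithms for time-bounded Kolmogorov complexity. Karchmer [Kar24] observed that, under lattice assumptions, natural proofs against depth-two threshold circuits do not yield efficient distribution-free learners. Servedio and Tan [ST17] studied non-trivial savings for specific classes.

#### 1.2.2 Oracles for Learning

The closest constructions we know are those of Xiao [Xia09] and of Hirahara and Nanashima [HN21]. Xiao separates hardness of learning from auxiliary-input one-way functions. We borrow from that work the idea of placing a random target behind a secret key. Hirahara and Nanashima construct a world in which $\mathsf{NP}$ is easy on average and distribution-free learning is hard. In their world, learning under the uniform distribution is easy.

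Our task is different: the oracle must solve the same problem that it keeps hard, with nearly matching bounds.

#### 1.2.3 Zero-Error Simulations

Kabanets [Kab01] and Williams [Wil16] gave unconditional infinitely-often zero-error simulations of $\mathsf{RP}$. The first is only guaranteed to look correct to efficient observers, and the second uses advice. Algebrization is due to Aaronson and Wigderson [AW09]. See [CHR25] for recent barriers concerning probabilistic exponential time.

### 1.3 Main Techniques

**Occam Learners with Decoys.** Given $T(m)$ labelled points of length $m$, our oracle evaluates the first consistent function in a list. The list ends with all functions that have small circuits, and it begins with many decoys that do not depend on the hard target. A list of length slightly below $2^{T(m)}$ still gives weak generalization by Occam's razor [BEHW87]. Boosting [FS97] then gives high accuracy.

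**Hypercontractivity for Erasures.** A fast learner gains information about its target only by submitting a sample that misses every decoy and fits a later function. The decoys ensure that each fixed sample is very unlikely to do this. The learner can, however, choose its sample using its examples. We view the examples as a heavily erased truth table and apply hypercontractivity, as in the bounds on extracting common randomness of [BM11, GR16].

**Why the Bounds Match.** Write $T(n)=2^{n-g(n)}$. A sample of $T(m)$ points has a description of about $(g(m)+3)T(m)$ bits. Hypercontractivity shows that the logarithm of the number of decoys need only be a $1/(g(n)+6)$ fraction of this. For $m\le n$, the result is just below $T(m)$, which is what Occam's razor allows.

**Finite Injury.** Theorem 3 combines a priority argument with the adversary polynomials of [AW09].

## 2 Preliminaries and Notation

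### 2.1 Oracle Circuits and Learning Algorithms

Logarithms are to base two, and $\mathcal F_n$ is the set of Boolean functions on $n$ bits. The size of a circuit is its number of wires. We write $\mathsf{Circuit}^A[s]$ for the functions computed by size-$s$ circuits with gates for the oracle $A$. For $s\ge n$, at most $2^{O(s\log s)}$ of them lie in $\mathcal F_n$, whatever $A$ is. The *advantage* of $h$ on $f$ is $\Pr_x[h(x)=f(x)]-1/2$, for uniform $x$.

A *learner* is a randomized oracle machine without advice that receives $1^n$ and independent labelled examples. In $t$ steps it draws at most $t$ examples and makes at most $t$ oracle queries, each of length at most $t$. Its output is an oracle circuit of size at most $t$. Throughout, query length is limited only by running time.

### 2.2 Algebraic Oracles

An *extension* $\tilde A$ of $A$ consists of a polynomial $\tilde A_{\ell,\mathbb F}$ in $\ell$ variables for every $\ell$ and every finite field $\mathbb F$. Each polynomial has individual degrees at most two and agrees with $A$ on $\{0,1\}^\ell$. A query to $\tilde A_{\ell,\mathbb F}$ costs at least $\ell$ steps or wires.

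Say that $Y\subseteq\mathbb F^\ell$ *pins* $w\in\{0,1\}^\ell$ if every multilinear polynomial vanishing on $Y$ vanishes at $w$. The next lemma is essentially from [AW09].

**Lemma 1** (Adversary polynomials).

1. *$Y$ pins at most $|Y|$ points.*
2. *If $Y$ does not pin $w$, there is a polynomial $p_w$ of individual degrees at most two that equals $1$ at $w$ and vanishes on $Y$ and on $\{0,1\}^\ell\setminus\{w\}$.*
3. *Choose the polynomials of $\tilde A$ independently and uniformly among those extending $A$. Then $r$ adaptive queries to $\tilde A$ can be simulated perfectly with at most $r$ queries to $A$, at the same lengths $\ell$.*

*Proof.* Evaluations at Boolean points are linearly independent functionals on the multilinear polynomials. Evaluations at pinned points lie in the span of the $|Y|$ evaluations at points of $Y$. This proves (1).

For (2), take a multilinear polynomial that vanishes on $Y$ and equals $1$ at $w$. Multiply it by the multilinear indicator of $w$.

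For (3), adding $\pm p_w$ is a bijection from the extensions of $A$ to the extensions of $A$ with bit $w$ flipped, and it preserves the values on $Y$. So the distribution of the values on $Y$ depends only on the bits of $A$ at pinned points. The pinned set grows with $Y$. On each query, the simulator reads $A$ at the newly pinned points and samples the answer conditioned on the earlier answers. ∎

### 2.3 Hypercontractivity

Hypercontractivity of the erasure channel was studied by Nair and Wang [NW16] and by Guruswami and Radhakrishnan [GR16]. We include a proof of the case we need.

**Lemma 2** (Erasure inequality). *Let $\kappa\ge1$ be an integer and let $\rho=2^{-\kappa-1}$. Let $X$ be uniform in $\{0,1\}^N$. Obtain $V$ by keeping each coordinate of $X$ independently with probability $\rho$, and replacing it by $*$ otherwise. For all $[0,1]$-valued functions $\varphi$ and $\psi$,*
$$\mathbb E[\varphi(X)\psi(V)]\le\big(\mathbb E[\varphi(X)]\cdot\mathbb E[\psi(V)]\big)^{\kappa/(\kappa+1)}.$$

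*Proof.* Let $p=1+1/\kappa$. Since $y^p\le y$ on $[0,1]$, it suffices to prove $\mathbb E[\varphi\psi]\le\|\varphi\|_p\|\psi\|_p$ for all non-negative $\varphi,\psi$.

Let $N=1$. By Hölder's inequality, it suffices to show $\|\mathbb E[\varphi\mid V]\|_{\kappa+1}\le\|\varphi\|_p$. Scale $\varphi$ so that its values are $1\pm\tau$, with $\tau\in[0,1]$. Then
$$\|\mathbb E[\varphi\mid V]\|_{\kappa+1}^{\kappa+1}=1+\rho\sum_{j\ge1}\binom{\kappa+1}{2j}\tau^{2j}\le1+\rho2^\kappa\tau^2=1+\frac{\tau^2}{2}.$$
Since $1<p\le2$, every coefficient $\binom p{2j}$ is non-negative. Hence
$$\|\varphi\|_p^{\kappa+1}=\Big(\sum_{j\ge0}\binom p{2j}\tau^{2j}\Big)^{\kappa}\ge\Big(1+\frac{p\tau^2}{2\kappa}\Big)^{\kappa}\ge1+\frac{\tau^2}{2}.$$

For $N>1$, condition on $(X_1,V_1)$ and apply induction to the other coordinates. Then apply the case $N=1$ to the functions $x_1\mapsto\|\varphi(x_1,\cdot)\|_p$ and $v_1\mapsto\|\psi(v_1,\cdot)\|_p$. ∎

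## 3 Learning from Random Examples in a Prescribed Time

**Theorem 4** (No Speedup). *Let $T$ be admissible. There are an oracle $A$, an extension $\tilde A$, an infinite set $I\subseteq\mathbb N$, and functions $f_n\in\mathsf{Circuit}^A[O(n)]$ for $n\in I$, with the following properties.*

*(i) There is a learner that, for all large $n$, every given $\varepsilon\in[2^{-n},1]$, every distribution and every target in $\mathsf{Circuit}^A[T(n)/n^3]$, outputs an $A$-oracle circuit of error at most $\varepsilon$ with probability at least $1-2^{-n}$. It runs in time $T(n)\cdot\mathsf{poly}(n)/\varepsilon$.*

*(ii) Fix any learner with oracle $\tilde A$. For all large $n\in I$ and all $t\le T(n)/512$ the following holds. Given uniform examples of $f_n$, the learner outputs within $t$ steps an $\tilde A$-oracle circuit of advantage greater than $t/2^{n+1}+2^{-n/3}$ with probability at most $2^{-n}$.*

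The term $t/2^{n+1}$ is the advantage gained by storing $t$ values of the target and guessing the rest.

**Theorem 5** (Almost-Everywhere Hardness). *Let $T$ be admissible, and suppose that $n^\delta\le\log T(n)\le n-n^\delta$ for some $\delta>0$ and all large $n$. Then Theorem 4 holds with $I$ containing all large $n$, and with $f_n\in\mathsf{Circuit}^A[n^{O_\delta(1)}]$ in place of linear size.*

### 3.1 The Oracle

Fix a sufficiently large constant $m_0$. A *level* is an integer $m\ge m_0$. Put
$$g(m)=m-\log T(m),\qquad \kappa(m)=\lceil g(m)\rceil+6,\qquad s(m)=\lfloor T(m)/m^3\rfloor.$$
By admissibility, $g$ is non-decreasing and $0\le g(m)\le m$.

Let $\mathcal U_m$ be the set of *samples* at level $m$, meaning the subsets of $\{0,1\}^m\times\{0,1\}$ of size at most $T(m)$. Then $|\mathcal U_m|\le(e2^{m+1}/T(m))^{T(m)}$, so
$$\log|\mathcal U_m|\le(g(m)+3)\,T(m).\tag{1}$$
For $n\ge m\ge12$, this gives
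$$\frac{\log|\mathcal U_m|}{\kappa(n)}\le\Big(1-\frac3{m+6}\Big)T(m)\le\Big(1-\frac2m\Big)T(m).\tag{2}$$

We will later choose a set $I$ of levels and an increasing key length $k(\cdot)$. For $i\in I$, the *secret* $\sigma_i=(z_i,f_i)$ consists of a uniform key $z_i\in\{0,1\}^{k(i)}$ and a uniform function $f_i\in\mathcal F_i$. All these choices are independent. We write $\sigma$, $\sigma_{<c}$ and $\sigma_{\ge c}$ for the corresponding sequences of secrets.

Each level has a list $H_m$ of functions in $\mathcal F_m$. A list *fits* a sample if one of its members is consistent with the sample. For $u\in\mathcal U_m$, let $\mathsf{Fit}_m(u,\cdot)$ be the first member of $H_m$ consistent with $u$, or the zero function if there is none.

The oracle $A$ answers two kinds of queries, and it is zero elsewhere.

- **Key queries** have the form $0zx$, with $i\in I$, $|z|=k(i)$ and $|x|=i$. The answer is $f_i(x)$ if $z=z_i$, and $0$ otherwise.
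- **Program queries** have the form $1w$. A fixed deterministic universal machine runs on $w$ for $|w|^d$ steps. It may call $\mathsf{Fit}_m(u,x)$ at any level with $T(m)\le|w|$. The answer is $1$ exactly if it accepts.

Here $d$ is an absolute constant, chosen in Lemma 3. We set $b=d+13$.

Let $C_m$ list the functions in $\mathcal F_m\cap\mathsf{Circuit}^A[s(m)]$ in lexicographic order. Then
$$\log|C_m|=O(T(m)/m^2).\tag{3}$$
A *list system* specifies, for every $\sigma$, lists $H_m$ that end with $C_m$. This is not circular. A circuit of size $s(m)<T(m)$ reaches only levels below $m$, so $C_m$ is determined by $\sigma$ and the earlier lists.

**Definition 1** (Small systems). A list system is *small* if $|H_m|\le2^{(1-1/m)T(m)}$ for every $\sigma$ and every level $m$.

**Definition 2** (Hiding). A list system *hides* $n\in I$ if there is a *cut* $c\le n$ with $k(c)\ge bn$ for which the following holds. For every level $m<n$, the list $H_m$ has a prefix $P_m$ that depends only on $\sigma_{<c}$. Moreover, for every value of $\sigma_{<c}$ and every $u\in\mathcal U_m$ that $P_m$ does not fit,
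$$\Pr_{\sigma_{\ge c}}[H_m\text{ fits }u]\le|\mathcal U_m|^{-1/\kappa(n)}\,2^{-bn}.\tag{4}$$

### 3.2 Small Lists Give a Learner

**Lemma 3** (Learning from a small system). *For a small list system, property (i) of Theorem 4 holds for every $\sigma$.*

*Proof.* Write $T=T(n)$, and put
$$\gamma=\frac1{6n},\qquad R=217n^3,\qquad Q=\Big\lceil\frac{RT+n+1}{\varepsilon}\Big\rceil\le2^{3n}.$$
Consider the following boosting program. Its data are $n$, $T$, a sequence of $Q$ labelled examples, a string of random bits and a point $x$. It gives every example weight $1$ and repeats these steps $R$ times:

1. Draw $T$ examples independently according to the weights, and let $u$ be the set drawn.
2. Let $h=\mathsf{Fit}_n(u,\cdot)$.
3. Multiply by $1-\gamma$ the weight of every example on which $h$ is correct.

It outputs the majority value at $x$ of the $R$ functions $h$.

Using $10n$ random bits per draw introduces total statistical error at most $RTQ2^{-10n}$. The program runs in time polynomial in the length of its data, and we choose $d$ to cover this time. The learner draws the examples and the random bits. It then outputs a single oracle gate that runs the program, with everything except $x$ hard-wired. This query is longer than $T$, so level $n$ is available to it. The learner's running time is $T\cdot\mathsf{poly}(n)/\varepsilon$.

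*Each round is weakly accurate.* The target belongs to $C_n$, so $h$ is a member of $H_n$ consistent with $u$. By a union bound over $H_n$, the weighted agreement of $h$ is below $1/2+\gamma$ with probability at most
$$|H_n|\,(1/2+\gamma)^T\le2^{-T/n}e^{T/(3n)}\le2^{-T/(2n)}.$$

*The majority is consistent.* Suppose that every round has agreement at least $1/2+\gamma$. The final total weight is then at most $Qe^{-\gamma R/2-\gamma^2R}$. An example on which the majority errs has weight at least $(1-\gamma)^{R/2}\ge e^{-\gamma R/2-\gamma^2R/2}$. Such an example would force $\ln Q\ge\gamma^2R/2>3n$, which is false.

*The majority generalizes.* There are at most $|H_n|^R\le2^{RT}$ possible majorities. The probability that one with error above $\varepsilon$ is consistent with all $Q$ examples is at most $2^{RT}e^{-\varepsilon Q}\le2^{-n-1}$.

For large $n$, the failure probabilities sum to at most $2^{-n}$. ∎

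### 3.3 Hiding Gives a Lower Bound

An *$(n,t)$-strategy* is a computationally unbounded randomized procedure that receives $t$ uniform examples of $f_n$. It makes at most $2^{3n}$ queries to $A$, each shorter than $T(n)$, and outputs a function $h\in\mathcal F_n$.

**Lemma 4** (Hardness from hiding). *Suppose that the list system hides $n$, that $n$ is large, and that $t\le T(n)/512$. Every $(n,t)$-strategy achieves advantage greater than $t/2^{n+1}+2^{-n/3}$ on $f_n$ with probability at most $2^{-3n}$. The probability is over $\sigma$, the examples and the strategy's coins.*

*Proof.* Let $c$ be the cut, and fix $\sigma_{<c}$. The strategy reaches only levels below $n$. Its program queries make at most $N=2^{(d+3)n}$ calls to $\mathsf{Fit}$ in total.

Define a *mock run* of the strategy, with two changes. Key queries with index $i\ge c$ are answered $0$, and $\mathsf{Fit}_m$ is computed from $P_m$ in place of $H_m$. The mock run depends only on the examples and the coins. Since $P_m$ is a prefix of $H_m$, the real and mock runs coincide unless one of the following events occurs.

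- $E_1$: the mock run makes a key query with $z=z_i$ for some $i\ge c$.
- $E_2$: the mock run calls $\mathsf{Fit}_m(u,\cdot)$ for some $m$ and $u$ such that $H_m$ fits $u$ but $P_m$ does not.

*The mock output is inaccurate.* Given the examples and the coins, the mock output is fixed and the unseen values of $f_n$ are independent uniform bits. The expected advantage is at most $t/2^{n+1}$. By Hoeffding's inequality, the advantage exceeds this by $2^{-n/3}$ with probability at most $\exp(-2\cdot2^{n/3})$.

*The event $E_1$.* The mock run is independent of the keys $z_i$ with $i\ge c$, and each of them has at least $bn$ bits. Thus $\Pr[E_1]\le2^{3n-bn}\le2^{-10n}$.

*The event $E_2$.* Let $\kappa=\kappa(n)$. Let $V$ reveal each entry of the truth table of $f_n$ independently with probability $2^{-\kappa-1}$. The expected number of revealed entries exceeds $T(n)/256\ge2t$. By Chebyshev's inequality, the event $G$ that at least $t$ entries are revealed has probability at least $1/2$.

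When $G$ holds, we generate the examples from $V$ as follows. Order the revealed points at random. Draw $t$ independent uniform points, and replace the $j$-th distinct value among them by the $j$-th revealed point. Conditioned on $G$, the resulting points are independent, uniform and independent of $\sigma$. So the experiment conditioned on $G$ is exactly the original one.

Fix a level $m<n$. For each $u\in\mathcal U_m$ that $P_m$ does not fit, define
$$\varphi_u(f)=\Pr[H_m\text{ fits }u\mid f_n=f],$$
$$\psi_u(v)=\Pr[G\text{ holds and the mock run calls }\mathsf{Fit}_m(u,\cdot)\mid V=v].$$
Given $f_n$ and $V$, the first event depends only on the remaining secrets. The second depends only on the coins, including those used to generate the examples. Therefore both occur with probability $\mathbb E[\varphi_u(f_n)\psi_u(V)]$.

The mean of $\varphi_u$ is bounded by (4), and $\sum_u\mathbb E[\psi_u]\le N$. Put $\eta=\kappa/(\kappa+1)$. Lemma 2 and the concavity of $y\mapsto y^\eta$ give
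$$\sum_u\mathbb E[\varphi_u\psi_u]\le\big(|\mathcal U_m|^{-1/\kappa}2^{-bn}\big)^\eta\sum_u(\mathbb E[\psi_u])^\eta\le\big(|\mathcal U_m|^{-1/\kappa}2^{-bn}\big)^\eta\,|\mathcal U_m|^{1-\eta}N^\eta.$$
Since $\eta/\kappa=1-\eta$, the powers of $|\mathcal U_m|$ cancel. The right-hand side equals $2^{-10n\eta}$, which is at most $2^{-5n}$. Summing over the levels and dividing by $\Pr[G]$ gives $\Pr[E_2]\le2n\cdot2^{-5n}$.

For large $n$, the three bounds sum to at most $2^{-3n}$. ∎

**Proposition 1** (From lists to an oracle). *Suppose that a small list system hides all large $n\in I$. Then properties (i) and (ii) of Theorem 4 hold for some $\sigma$ and some extension $\tilde A$. Moreover, $f_n\in\mathsf{Circuit}^A[O(k(n)+n)]$.*

*Proof.* One key query with $z_n$ hard-wired computes $f_n$, and Lemma 3 gives (i).

For (ii), choose $\sigma$ and then $\tilde A$ at random. Fix a learner, a large $n\in I$ and $t\le T(n)/512$. Run the learner for $t$ steps and evaluate its hypothesis on all inputs. This uses at most $t+2^nt\le2^{3n}$ queries to $\tilde A$, all shorter than $T(n)$. By Lemma 1(3), an $(n,t)$-strategy simulates this procedure perfectly.

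By Lemma 4 and Markov's inequality, the bound in (ii) fails for this learner, $n$ and $t$ with probability at most $2^{-2n}$ over $(\sigma,\tilde A)$. These probabilities have a finite sum over all $n$ and $t$. By the Borel–Cantelli lemma, (ii) holds for this learner almost surely. There are countably many learners, so almost every choice works for all of them. ∎

### 3.4 Constructing the Decoys

**Lemma 5** (Screening). *Let $H=H(\sigma)$ be a list of at most $M$ functions in $\mathcal F_m$ that depends on finitely many secrets. Let $c,\kappa\ge1$. There is a list $D$, depending only on those secrets in $\sigma_{<c}$ on which $H$ depends, such that:*

1. *For every $\sigma_{<c}$ and every $u\in\mathcal U_m$ that $D$ does not fit, $\Pr_{\sigma_{\ge c}}[H\text{ fits }u]\le|\mathcal U_m|^{-1/\kappa}2^{-s(m)}$.*
2. *$\log(|D|+M)\le\log M+(\log|\mathcal U_m|)/\kappa+2s(m)$.*

*Proof.* Let $\theta$ be the bound in item 1, and let $K=\lceil(\ln|\mathcal U_m|)/\theta\rceil$. Fix $\sigma_{<c}$ and concatenate $K$ independent copies of $H$. A sample that $H$ fits with probability above $\theta$ is missed by all copies with probability less than $(1-\theta)^K\le1/|\mathcal U_m|$. Hence some list of length at most $KM$ fits all such samples.

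Let $D$ be the first such list in a fixed ordering. It depends only on the conditional distribution of $H$. Item 2 follows from $K+1\le(\ln|\mathcal U_m|+2)/\theta\le2^{s(m)}/\theta$. ∎

To *screen* $H$ at $(c,\kappa)$ is to prepend this list $D$ to it. Both constructions below obtain $H_m$ from $C_m$ by screening and by prepending fixed lists. They therefore have the following property.

> **Locality.** $H_m$ depends only on the secrets $\sigma_i$ with $k(i)\le s(m)$.

This follows by induction on $m$. The list $C_m$ depends only on key queries of length at most $s(m)$, and on lists $H_{m'}$ with $s(m')\le T(m')\le s(m)$. Screening adds no new dependence.

*Proof of Theorem 4.* Let $n_0=0$, $n_1=m_0$, and $n_{j+1}=2^{n_j}$ for $j\ge1$. Take $I=\{n_j:j\ge1\}$ and $k(i)=bi$. For each level $m$ with $n_{j-1}<m\le n_j$, obtain $H_m$ by screening $C_m$ at $(n_j,\kappa(n_j))$. By (2), (3) and Lemma 5,
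$$\log|H_m|\le\big(1-2/m+O(1/m^2)\big)T(m),$$
so the system is small.

To see that it hides $n=n_j$, use the cut $c=n$ and consider a level $m<n$.

- If $s(m)<bn$, then $H_m$ depends only on $\sigma_{<c}$ by locality. Take $P_m=H_m$.
- Otherwise $2^m>s(m)\ge bn>2^{n_{j-1}}$, so $m>n_{j-1}$. Thus $H_m$ was screened at $(n,\kappa(n))$, and we take $P_m$ to be the screen. Since $s(m)\ge bn$, Lemma 5 gives (4).

Proposition 1 completes the proof. ∎

### 3.5 Hardness at Every Length

When every length has a secret, a single level must be screened at several cuts. By (2), we can afford one screen with parameter $\kappa(m)$. The other cuts turn out to be cheap. Large cuts serve lengths $n$ at which $\kappa(n)$ is very large, and below small cuts the secrets are short enough to enumerate.

*Proof of Theorem 5.* Let $a=\lceil3/\delta\rceil$ and $c_j=2^{a^j}$, so that $c_{j+1}=c_j^a$. Let $I$ be the set of all levels, and let $k(i)=bi^{a^3}$. Note that $k(c_j)=bc_{j+3}$.

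Fix a level $m$, and let $r$ satisfy $c_r\le m<c_{r+1}$. Let $J$ be the largest index with $k(c_J)\le s(m)$. Since $k(c_{r-1})\le bm^{a^2}\le s(m)\le2^m$, we have $r-1\le J\le\log m$. Starting from $C_m$, we build $H_m$ in three steps.

1. For $j=J,J-1,\dots,r$, in this order, screen the current list at $(c_j,m^3)$.
2. Screen the current list at $(c_{r-1},\kappa(m))$. Write $D(\sigma_{<c_{r-1}})$ for this screen.
3. Prepend the fixed list $W$ obtained by concatenating $D(\tau)$ over all values $\tau$ of $\sigma_{<c_{r-1}}$.

*The system is small.* We track an upper bound on the logarithm of the length, which starts at $O(T(m)/m^2)$ by (3).

- By (1), each screen in Step 1 adds $O(T(m)/m^2)$, and there are at most $\log m$ of them.
- By (2), Step 2 adds at most $(1-2/m)T(m)+2s(m)$.
- Since $c_{r-1}\le m^{\delta/3}$, the secrets $\sigma_{<c_{r-1}}$ have at most $2^{m^{\delta/3}}+\mathsf{poly}(m)$ bits. This is less than $s(m)$, because $T(m)\ge2^{m^\delta}$. So Step 3 adds at most $s(m)$.

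The total is $\big(1-2/m+O((\log m)/m^2)\big)T(m)\le(1-1/m)T(m)$.

*The system hides every large $n$.* Choose $j$ with $c_{j+2}\le n<c_{j+3}$, and use the cut $c=c_j$. Then $k(c)>bn$. Consider a level $m<n$, with $r$ and $J$ as above.

If $k(c)>s(m)$, locality lets us take $P_m=H_m$. Otherwise $j\le J$ and $s(m)>bn$, and there are three cases.

- **Case $j\ge r$.** Let $P_m$ be the prefix that ends with the screen at $c_j$. Everything before that screen is fixed or was made at a smaller cut, so $P_m$ depends only on $\sigma_{<c}$. We have $\kappa(n)\ge n^\delta\ge c_{r+2}^\delta\ge c_{r+1}^3>m^3$. Hence Lemma 5 gives (4).
- **Case $j=r-1$.** Let $P_m$ be the prefix that ends with the screen from Step 2. Since $\kappa(n)\ge\kappa(m)$, Lemma 5 gives (4).
- **Case $j<r-1$.** Let $P_m=W$. If $W$ does not fit $u$, then no $D(\tau)$ fits $u$. So the bound of the previous case holds conditioned on every value $\tau$ of $\sigma_{<c_{r-1}}$. Averaging over the values $\tau$ that extend $\sigma_{<c}$ gives (4).

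Proposition 1 completes the proof. ∎

## 4 A Barrier for Zero-Error Simulation of REXP

**Theorem 6** (Zero-Error Barrier). *There are an oracle $A$, an extension $\tilde A$ and a language $L\in\mathsf{RTIME}^A[2^{O(n)}]$ with the following property. Every nondeterministic $\tilde A$-oracle machine running in time $2^{2^{n/2}}$ fails to accept exactly $\{0,1\}^n\setminus L$ on every large length $n$. In particular,*
$$\mathsf{REXP}^A\not\subseteq\mathtt{i.o.}\mathsf{ZPESUBEXP}^{\tilde A}\qquad\text{and}\qquad\mathsf{BPP}^A\not\subseteq\mathsf{ZPQP}^{\tilde A}.$$

*Proof.* The *block* of $x\in\{0,1\}^m$ is $\{xy:y\in\{0,1\}^{2^m}\}$. Its strings have length $\ell(m)=m+2^m$. The oracle will contain either none or at least half of each block. Let $L$ be the set of strings whose blocks meet $A$. One random query decides $L$ with one-sided error.

Start with $A=\emptyset$ and $\tilde A=0$. Enumerate the clocked nondeterministic machines as $M_1,M_2,\dots$, and fix a large constant $m_0$. A pair $(m,i)$ with $m\ge m_0$ and $i\le m$ *needs attention* if, at length $m$, the machine $M_i^{\tilde A}$ currently accepts exactly the complement of $L$. While such a pair exists, take the lexicographically least one and perform an *action of order $m$*:

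1. Choose $x\in\{0,1\}^m\setminus L$. Record an accepting path of $M_i$ on $x$, and give this path order $m$.
2. For each field $\mathbb F$, let $Y_{\mathbb F}\subseteq\mathbb F^{\ell(m)}$ consist of the points queried on recorded paths of order at most $3m/2$.
3. Add to $A$ every $w$ in the block of $x$ that no $Y_{\mathbb F}$ pins. For each such $w$ and each $\mathbb F$, add to $\tilde A_{\ell(m),\mathbb F}$ the polynomial $p_w$ that Lemma 1 gives for $Y_{\mathbb F}$.

After an action, $\tilde A$ still extends $A$, and no answer on a recorded path of order at most $3m/2$ has changed.

We show by induction along the process that fewer than $2^m$ actions have order $m$, and that every action fills at least half of its block.

After an action for $(m,i)$, the machine $M_i$ accepts a member of $L$. This remains true until an action of order below $2m/3$ occurs. Hence the number of actions of order $m$, including one about to be performed, is at most
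$$m\Big(1+\sum_{m'<2m/3}2^{m'}\Big)<2^m.$$
In particular, Step 1 always finds a string $x$. The paths considered in Step 2 contain at most $2^{3m/2+1}\cdot2^{2^{3m/4}}<2^{2^m-1}$ queries in total. By Lemma 1, they pin fewer than half of the block. This completes the induction.

Each length is modified finitely often, so $A$ and $\tilde A$ converge. Suppose that a pair $(m,i)$ needs attention in the limit. This condition involves finitely many lengths, so it holds at every step from some point on. The process then performs infinitely many actions of order at most $m$, a contradiction. This proves the main assertion.

A zero-error algorithm that is correct for $L$ at length $n$ gives a nondeterministic algorithm for the complement at that length, which accepts on the paths that answer "no". This proves the first non-inclusion. For the second, $\mathsf{BPP}^A\subseteq\mathsf{ZPQP}^{\tilde A}$ would give $L\in\mathsf{ZPEXP}^{\tilde A}$ by padding, which we have just excluded. ∎

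Both alternatives of the strengthened easy-witness lemma fail in this world, and Theorem 3 follows.

## 5 Open Problems and Further Research Directions

**• The Extremes of the Range.** Theorem 4 covers $T(n)=2^{n-\lceil\log^2n\rceil}$ and quasi-polynomial $T$, but only on infinitely many lengths. Can the bounds in these cases be made tight on all large lengths?

**• Quantum Examples.** Lemma 4 relies on viewing classical examples as an erased truth table. Does a lower bound of the same precision hold for learners that receive quantum examples?

**• Deterministic Learners.** The reconstruction behind the Speedup Lemma is randomized. Does a deterministic non-trivial query learner for polynomial-size circuits yield a deterministic sub-exponential one?

## References

[AW09] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Transactions on Computation Theory*, 2009.

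[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[BM11] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Transactions on Information Theory*, 2011.

[CHR25] L. Chen, Y. Hu and H. Ren. New algebrization barriers to circuit lower bounds via communication complexity of Missing-String. arXiv:2511.14038.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets and A. Kolokolova. Learning algorithms from natural proofs. *CCC*, 2016.

[FS97] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[GK23] H. Goldberg and V. Kabanets. Improved learning from Kolmogorov complexity. *CCC*, 2023.

[GNO26] H. Goldberg, M. Nanashima and I. C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535.

[GR16] V. Guruswami and J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. *CCC*, 2016.

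[HN21] S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. *FOCS*, 2021.

[Kab01] V. Kabanets. Easiness assumptions and hardness tests: trading time for zero error. *JCSS*, 2001.

[Kar24] A. Karchmer. Distributional PAC-learning from Nisan's natural proofs. *ITCS*, 2024.

[NW16] C. Nair and Y. N. Wang. Evaluating hypercontractivity parameters using information measures. *ISIT*, 2016.

[OS17] I. C. Oliveira and R. Santhanam. Conspiracies between learning algorithms, circuit lower bounds and pseudorandomness. *CCC*, 2017. arXiv:1611.01190.

[Pic20] J. Pich. Learning algorithms from circuit lower bounds. arXiv:2012.14095.

[ST17] R. Servedio and L.-Y. Tan. What circuit classes can be learned with non-trivial savings? *ITCS*, 2017.

[Wil16] R. Williams. Natural proofs versus derandomization. *SIAM Journal on Computing*, 2016.

[Xia09] D. Xiao. On basing ZK ≠ BPP on the hardness of PAC learning. *CCC*, 2009.
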